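# Sampled Expectations with No Regrets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Edhan (2019) states that an agent who solves a dynamic programme under model uncertainty can keep her counterfactual dynamic regret sublinear. I show that this fails for the agent he describes, who averages her models inside the Bellman equation. I then prove a stronger conclusion for an agent who samples a path of models and plans against it. Her regret is sublinear against counterfactuals of every duration and at every horizon, with no bound on the dimension of the set of models. If the models have a finite entropy integral γ, her expected regret is O(γ√t) against Edhan's counterfactuals and O(γ√t/(1−β)^{3/2}) against all of them, where β is the discount factor. Both orders are optimal. Sampling is also necessary: with finitely many models, a way of planning admits no-regret learning in every economy if and only if it can approximate independent sampling from every belief. Finally, I determine the smallest long-run regret of the averaging agent, which identifies the economies in which the original statement is true.

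## 1 Introduction

An agent who doubts all her models of the economy cannot rely on rational expectations or on the consistency of Bayesian updating. Edhan [9] proposes that she discipline her expectations by regret. In each period she computes what her value would have been had she trusted a given model for one period. She wants no model to accumulate a substantial advantage in these comparisons.

Theorem 1 of [9] asserts that this is always possible. It is derived from a bound for an auxiliary game, which is of order $\sqrt t\log t$ for Hölder families of models. In that game, however, a counterfactual changes the agent's forecast and leaves her choice as it was. In the theorem she also re-optimises, and I show that the gain from re-optimising can accumulate linearly under every belief update.

This paper has four results.

1. An agent who samples her future models has sublinear regret, even against a much larger class of counterfactuals (Theorem 1).
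2. No other way of planning achieves this in every economy (Theorem 2).
3. Her rates are optimal in the horizon, the complexity of the models and the discount factor (Theorem 3).
4. The optimal long-run regret of Edhan's own agent is given by a one-period formula (Theorem 4).

My agent randomises, so her guarantees hold in expectation, with high probability and almost surely. Theorem 2 shows that a deterministic guarantee is not available in general.

Apart from [9], the closest work lies in three areas. The first is learning with a continuum of experts (Kleinberg, Slivkins and Upfal [13], Cesa-Bianchi et al. [4], Block, Dagan and Rakhlin [3]). It already suffices to remove the logarithm in the auxiliary game, and I use the tree algorithm of [4]. It does not control the counterfactual regret, because the agent's value is not the average of the counterfactual values.

The second is regret against transformations of one's own action. From Stoltz and Lugosi [19] and Gordon, Greenwald and Marks [12] I take the idea of playing a distribution that is invariant under a mixture of transformations. I construct it by backward iteration, as in Propp and Wilson [16] and Diaconis and Freedman [8], and I combine two learners by the device of [10, 17]. That a learner may need to randomise goes back to Cover [7]. Theorem 2 determines which randomisation is needed here. Drawing a single model, as in Thompson [21], is not enough.

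The third is Blackwell approachability [1, 2] in the presence of a state variable (Shimkin and Shwartz [18], Milman [14], Chatterjee and Velner [6], Zhang et al. [22]). Theorem 4 adapts the methods of this literature.

## 2 Framework

### 2.1 The Agent and Her Outlook

An economy consists of a set $X$ of choices, a set $Y$ of observables, a feasibility correspondence $\Gamma(x_-,y)\subseteq X$, a bounded utility $u(x_-,x,y)$, a discount factor $\beta\in(0,1)$ and a set $\Theta$ of models. Model $\theta$ specifies a transition probability $Q_\theta$ on $Y$. A *belief* is a probability measure $\lambda$ on $\Theta$, and I identify a model with its point mass. The Bellman operator of $\lambda$ is

$$(T_\lambda V)(x_-,y)=\max_{x\in\Gamma(x_-,y)}\Big[u(x_-,x,y)+\beta\iint V(x,y_+)\,Q_\theta(dy_+|y)\,\lambda(d\theta)\Big].\tag{1}$$

It is a $\beta$-contraction in the supremum norm $\|\cdot\|$.

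An *outlook* is a sequence $\omega=(\omega_1,\omega_2,\dots)$ of beliefs, where $\omega_j$ governs the $j$-th transition from today. Its value is

$$V_\omega=\lim_{k\to\infty}T_{\omega_1}\cdots T_{\omega_k}0=T_{\omega_1}V_{(\omega_2,\omega_3,\dots)}.$$

A choice is *optimal* for $\omega$ if it attains the maximum in the last expression. Two kinds of outlook matter.

- The constant outlook $(\lambda,\lambda,\dots)$ has the value $V_\lambda=T_\lambda V_\lambda$ used in [9].
- A *scenario* is an outlook whose entries are single models. I write $\Pi_\lambda$ for the law of a scenario whose entries are drawn independently from $\lambda$.

Both the constant outlook and $\Pi_\lambda$ describe a model that is redrawn from $\lambda$ in every period. The first averages the draws before maximising, and the second maximises given the draws.

Starting from a choice $x_0$, each period $s=1,2,\dots$ runs as follows.

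1. The agent selects a lottery over outlooks.
2. Nature, knowing the past and this lottery, selects $y_s$. The state is $z_s=(x_{s-1},y_s)$.
3. An outlook $\omega^s$ is drawn from the lottery, and the agent makes a choice $x_s$ that is optimal for it.

The agent of [9] selects a constant outlook with certainty. I call her the *averaging agent*.

### 2.2 Regret

#### 2.2.1 Counterfactual Dynamic Regret

Write $\theta\omega=(\theta,\omega_1,\omega_2,\dots)$. Then $V_{\theta\omega}=T_\theta V_\omega$ is the value of trusting $\theta$ today and resuming the present value function tomorrow. The *counterfactual dynamic regret* is

$$R^t_C=\sup_{\theta\in\Theta}\sum_{s=1}^t\big[(T_\theta V_{\omega^s})(z_s)-V_{\omega^s}(z_s)\big].\tag{2}$$

For the averaging agent this is exactly the definition in [9, Section 2.3.1].

#### 2.2.2 Revision Regret

A *revision* $\phi$ is an infinite sequence of instructions that produces a new outlook $\phi\omega$ while reading $\omega$ from the left. There are three kinds of instruction.

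- *Keep:* write the current entry of $\omega$ and move to the next.
- *Replace by $\theta$:* write $\theta$ and move to the next entry of $\omega$.
- *Insert $\theta$:* write $\theta$ without moving.

Let $\Phi$ be the set of revisions. The *revision regret* is

$$R^t_\Phi=\sup_{\phi\in\Phi}\sum_{s=1}^t\big[V_{\phi\omega^s}(z_s)-V_{\omega^s}(z_s)\big].\tag{3}$$

I identify $\theta$ with the revision (insert $\theta$, keep, keep, …), so that $R^t_C\le R^t_\Phi$. Other revisions trust a model for a spell or forever, follow an arbitrary sequence of models, or change only a distant part of the outlook.

### 2.3 Technical Assumptions

As in [9], I take the recursive problem to be well posed: maxima are attained and the functions that are integrated are measurable. The distance between two models is

$$d(\theta,\theta')=\beta\sup_{\omega,x,y}\Big|\int V_\omega(x,y_+)\,(Q_\theta-Q_{\theta'})(dy_+|y)\Big|.$$

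My only further assumption is that the pseudometric space $(\Theta,d)$ is totally bounded. It holds, for instance, when the kernels are totally bounded in total variation, uniformly in $y$. Let $D$ be the diameter of $\Theta$, let $N(\epsilon)$ be the least number of sets of diameter at most $\epsilon$ that cover it, and put

$$\gamma=\int_0^\infty\sqrt{\ln N(\epsilon)}\,d\epsilon .$$

Since $N(\epsilon)\ge2$ for $\epsilon<D$, we have $D\le\gamma/\sqrt{\ln2}\le1.21\gamma$.

**Remark 1.** Total boundedness follows from the compactness and equicontinuity assumptions of [9], once equicontinuity is required for all outlooks and not only the constant ones. The additional conditions in [9] on the metric dimension and on the modulus of continuity are not needed. When they hold, they give $\ln N(\epsilon)=o(1/\epsilon)$ and hence $\gamma<\infty$.

For any outlooks $\omega,\omega'$ we have $\|T_\theta V_\omega-T_{\theta'}V_{\omega'}\|\le d(\theta,\theta')+\beta\|V_\omega-V_{\omega'}\|$. Iterating this shows that any two scenarios satisfy

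$$\|V_\omega-V_{\omega'}\|\le\sum_{j\ge1}\beta^{j-1}d(\omega_j,\omega_j')\le\frac{D}{1-\beta}.\tag{4}$$

## 3 Sampled Expectations with No Regrets

I begin with the reason for changing the agent.

**Proposition 1.** *For every $\beta$ there is a finite economy with two models, satisfying all the assumptions of [9], in which $R^t_C\ge\beta^2t/4$ for every $t$, every sequence of observables and every sequence of constant outlooks.*

Thus Theorem 1 of [9] is false as stated. Section 4.1 gives the economy and locates the gap in the proof. The following result replaces it.

**Theorem 1.** *In every economy the agent has a strategy that uses only scenarios, does not depend on the horizon, and has the following properties for every $x_0$ and every strategy of Nature.*

*(a) $\mathbb E R^t_C\le\mathbb E R^t_\Phi\le e_t$, where $e_t=o(t)$ depends only on the economy. Moreover $\limsup_t R^t_\Phi/t\le0$ almost surely.*

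*(b) If $\gamma<\infty$, then for all $t$*

$$\mathbb E R^t_C\le50\,\gamma\sqrt t\qquad\text{and}\qquad\mathbb E R^t_\Phi\le\frac{470\,\gamma\sqrt t}{(1-\beta)^{3/2}}.\tag{5}$$

*(c) For each $t$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the realised regrets exceed these bounds by at most $\frac{D}{1-\beta}\sqrt{2t\ln(1/\delta)}$.*

For $R_C$ alone, the agent can hold an ordinary belief $\lambda$ and draw $\omega$ from $\Pi_\lambda$. If $\theta$ is one more draw from $\lambda$, then $\theta\omega$ has the same law as $\omega$. Hence at every state

$$\mathbb E\int(T_\theta V_\omega-V_\omega)\,\lambda(d\theta)=0.\tag{6}$$

For the averaging agent the corresponding quantity is $\int T_\theta V_\lambda\,\lambda(d\theta)-T_\lambda V_\lambda$. This is the value of learning today's model before choosing, and it can be strictly positive.

One might hope for a smaller departure from [9]. To examine this, let $\Theta$ be finite and let $\mathcal P$ be any nonempty set of lotteries over outlooks, from which the agent must select in every period. Outlooks carry the product topology and lotteries the weak topology.

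**Theorem 2.** *Fix $\beta$, a finite set $\Theta$ and $\mathcal P$.*

*(a) If the closure of $\mathcal P$ contains $\Pi_\lambda$ for every belief $\lambda$, then in every economy whose models are indexed by $\Theta$ the agent can secure $\mathbb E R^t_C\le41\gamma\sqrt t+2$.*

*(b) Otherwise there are a finite economy with models indexed by $\Theta$ and a constant $c>0$ such that, against every strategy, Nature can force $\mathbb E R^t_C\ge ct$ for all $t$.*

When there are at least two models, part (b) rules out every deterministic choice of outlook, constant or not. It also rules out sampling to any fixed depth and averaging beyond it.

The rates in (5) cannot be improved by any use of outlooks.

**Theorem 3.** *Let $n\ge2$, $\beta\in(0,1)$ and $\bar\gamma=\beta\sqrt{\ln n}$. There are two finite economies, each with $n$ models and $\gamma\le\bar\gamma$, with the following property. For every strategy and every $t\ge(\log_2n)/(1-\beta)$, some fixed sequence of observables gives*

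$$\mathbb E R^t_C\ge\frac{\bar\gamma\sqrt t}{96}\ \text{ in the first economy},\qquad\mathbb E R^t_\Phi\ge\frac{\bar\gamma\sqrt t}{740\,(1-\beta)^{3/2}}\ \text{ in the second.}$$

The bounds of Theorem 1 have three components.

**The price of variety.** The factor $\gamma$ measures how many models are distinguishable in payoff terms at each level of precision. It does not grow with $t$, whereas the complexity term in [9, Theorem 3] does.

**The price of patience.** A revision matters over about $1/(1-\beta)$ future periods. Both the stakes and the logarithm of the number of distinct revisions grow in proportion to this length. The regret is linear in the first and grows as the square root of the second, which gives the exponent $3/2$.

**The price of sampling.** Identity (6) holds only on average. The deviations form a martingale, which costs nothing in expectation and accounts for part (c).

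It remains to say what the averaging agent can achieve. Let $\mathbf x(x_-,y,\lambda)$ be her set of optimal choices, and put $r(\theta;x_-,y,\lambda)=(T_\theta V_\lambda-V_\lambda)(x_-,y)$. For a finitely supported probability $\mu$ on $\Theta$ and a bounded $h:X\to\mathbb R$, define

$$(S_\mu h)(x_-)=\inf_\lambda\sup_y\inf_{x\in\mathbf x(x_-,y,\lambda)}\Big[\int r(\theta;x_-,y,\lambda)\,\mu(d\theta)+h(x)\Big],$$

$$\rho=\sup_\mu\inf_h\sup_{x_-}\,(S_\mu h-h)(x_-).$$

**Theorem 4.** *Every strategy of the averaging agent has $\sup_{x_0,y_1,\dots,y_t}R^t_C\ge\rho t$ for all $t$, and some strategy has $\sup_{x_0,y_1,\dots,y_t}R^t_C\le\rho t+o(t)$. She can therefore secure sublinear regret, uniformly in $x_0$, if and only if $\rho\le0$. If $r$ does not depend on $x_-$, then*

$$\rho=\sup_\mu\inf_\lambda\sup_y\int r\,d\mu.\tag{7}$$

The theorems are proved in Appendix A.

## 4 Trade and Production with No Regrets

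### 4.1 A Trader

This subsection proves Proposition 1. The observable is a price deviation $y\in\{-1,1\}$. Under model $\theta\in\{-\frac12,\frac12\}$ it is i.i.d. with mean $\theta$. In each period the trader places an order $q_+\in\{-1,0,1\}$ at a cost $\kappa|q_+|$, where $\kappa=\beta^2/4$. The position is opened in the next period and closed in the one after.

Formally, $x_-=(q,q')$ records the last two orders, the feasible choices are the pairs $x=(q_+,q)$, the initial choice is $x_0=(0,0)$, and

$$u(x_-,x,y)=y(q'-\beta q)-\kappa|q_+|.$$

Since $X$, $Y$ and $\Theta$ are finite, the assumptions of [9] hold.

Let $\lambda$ have mean $p$, and consider the function $V((q,q'),y)=y(q'-\beta q)+\beta qp$. With this continuation value, the bracket in (1) under model $\theta$ equals

$$y(q'-\beta q)+\beta q\theta+\beta^2q_+(p-\theta)-\kappa|q_+|.$$

Averaging over $\lambda$ replaces $\theta$ by $p$. So $V=V_\lambda$, and the only optimal order is $q_+=0$. The trader therefore stays at $(0,0)$, where

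$$r(\theta)=\big(\beta^2|\theta-p|-\kappa\big)^+ .$$

The average of $|\theta-p|$ over the two models is $\frac12$. The average of $r$ over them is thus at least $\beta^2/4$ in every period, and one of the two models accumulates at least $\beta^2t/4$. ∎

**Remark 2.** The proof of Proposition 1 in [9] bounds $R_C^t$ by the auxiliary regret along a different sequence of choices, namely those preferred by the model that is best in hindsight, while the beliefs are held fixed. The guarantee for the auxiliary game applies only to the sequence to which the beliefs actually responded. Along the trader's actual choices the auxiliary regret is zero.

### 4.2 A Producer

Consider a producer in the spirit of Muth [15]. She chooses output $x\in[0,3]$ today and sells it tomorrow at a price $y=2+\sigma$, where $\sigma=\pm1$. Thus $u=x_-y-x^2/2$. She is unsure how persistent prices are. Under model $\theta\in[-a,a]$, with $0<a<1$, today's price is repeated with probability $(1+\theta)/2$.

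For a function $V=x_-y+A+B\sigma$, the best output under $\theta$ is $\beta(2+\theta\sigma)$, and

$$T_\theta V=x_-y+\tfrac{\beta^2}2(2+\theta\sigma)^2+\beta(A+B\theta\sigma).$$

A belief with mean $p$ has the same operator as the model $p$. So $V_\lambda$ has this form with $B=2\beta^2p/(1-\beta p)$, and

$$r=\frac{\beta^2}2(\theta^2-p^2)+\frac{2\beta^2\sigma(\theta-p)}{1-\beta p}.$$

This does not depend on $x_-$, so (7) applies. Taking $\lambda=\mu$ gives $\int r\,d\mu=\frac{\beta^2}2\operatorname{Var}_\mu\theta\le\beta^2a^2/2$. Conversely, if $\mu$ is uniform on $\{-a,a\}$, then for every $p$

$$\max_\sigma\int r\,d\mu=\frac{\beta^2}2(a^2-p^2)+\frac{2\beta^2|p|}{1-\beta p}\ge\frac{\beta^2a^2}2 .$$

Hence the optimal long-run regret of an averaging producer is exactly $\rho=\beta^2a^2/2$ per period. The kernels are Lipschitz in $\theta$, so $\gamma<\infty$, and a sampling producer has expected regret $O(\sqrt t)$ in total.

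## A Proofs of the Results in Section 3

### A.1 Proof of Theorem 1

If $D=0$, all regrets vanish, so assume $D>0$. I first approximate models and revisions by finite sets, then describe the strategy, and then bound its regret.

#### A.1.1 Finite Approximations

I use the following guarantee for the Hedge algorithm [5, Theorem 2.2]. Suppose there are $n$ experts whose gains in each round lie in an interval of length $\ell$. Then Hedge, tuned to a horizon $T$, has regret at most $\ell\sqrt{(T/2)\ln n}$ at every time $t\le T$, for every sequence of gains.

The first lemma is the known chaining bound (see [4]). I include the proof for completeness.

**Lemma 1.** *Let $Z$ be a totally bounded pseudometric space with covering numbers $N_Z$ and entropy integral $\gamma_Z$. For each $T$ there is a rule that computes a finitely supported probability $\mu_s$ on $Z$ from $f_1,\dots,f_{s-1}$ such that, for all 1-Lipschitz functions $f_s$ and all $t\le T$,*

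$$\sup_{\zeta\in Z}\sum_{s=1}^t\Big[f_s(\zeta)-\int f_s\,d\mu_s\Big]\le\mathcal E_Z(T).$$

*Here $\mathcal E_Z(T)=o(T)$ and $\mathcal E_Z(T)\le12\gamma_Z\sqrt T$.*

*Proof.* The case of zero diameter is trivial. Otherwise let $\epsilon_l=2^{-l}\operatorname{diam}Z$. For $0\le l\le m$ choose an $\epsilon_l$-dense set $Z_l$ of at most $N_Z(\epsilon_l)$ points, so that $Z_0$ is a single point. Give each point of $Z_{l+1}$ a parent in $Z_l$ within distance $\epsilon_l$, and delete the nodes that have no descendant at level $m$.

Each leaf proposes its own point mass. Each other node mixes the proposals of its children by Hedge, and $\mu_s$ is the proposal of the root. The leaves below a node of level $l$ lie within $2\epsilon_l$ of it, so the gains of its children lie in an interval of length $4\epsilon_l$.

Add the Hedge bounds along the path from the root to a leaf within $\epsilon_m$ of $\zeta$. The regret is then at most

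$$T\epsilon_m+\sum_{l=0}^{m-1}4\epsilon_l\sqrt{(T/2)\ln N_Z(\epsilon_{l+1})}.$$

Since $\epsilon_l=4(\epsilon_{l+1}-\epsilon_{l+2})$, the sum is at most $8\sqrt2\,\gamma_Z\sqrt T$. If $\gamma_Z<\infty$, take $m$ so large that the total is at most $12\gamma_Z\sqrt T$. Otherwise let $m$ tend to infinity with $T$ slowly enough that the total is $o(T)$. ∎

Give $\Phi$ the pseudometric $d_\Phi(\phi,\phi')=\sup_\omega\|V_{\phi\omega}-V_{\phi'\omega}\|$, where the supremum is over scenarios.

**Lemma 2.** *The space $(\Phi,d_\Phi)$ is totally bounded, and $\gamma_\Phi\le11\gamma(1-\beta)^{-3/2}$.*

*Proof.* Put $\tau=\sqrt\beta$, fix $\epsilon>0$ and let $\epsilon_j=\epsilon\tau^{-(j-1)}$. The indices with $\epsilon_j<D$ form a finite, possibly empty, initial segment $1,\dots,J$. For each $j\le J$, partition $\Theta$ into $N(\epsilon_j)\ge2$ cells of diameter at most $\epsilon_j$. Classify the $j$-th instruction of a revision by its kind and by the cell of its model. This gives at most $2N(\epsilon_j)+1\le N(\epsilon_j)^3$ classes.

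Suppose that $\phi$ and $\phi'$ have the same classes for all $j\le J$. They then move through a scenario $\omega$ in the same way for $J$ steps. So the $j$-th entries of $\phi\omega$ and $\phi'\omega$ are within $\epsilon_j$ of each other for $j\le J$. The same holds for $j>J$, because then $\epsilon_j\ge D$. By (4), $d_\Phi(\phi,\phi')\le\epsilon/(1-\tau)$. Therefore

$$\ln N_\Phi\Big(\frac\epsilon{1-\tau}\Big)\le3\sum_{j\ge0}\ln N(\epsilon\tau^{-j})<\infty .$$

Let $B=\lceil1/(1-\tau)\rceil$, so that $\tau^{-B}\ge e$. Grouping the terms in blocks of length $B$ bounds the right-hand side by $3B\sum_{i\ge0}\ln N(\epsilon e^i)$. Take square roots term by term and integrate over $\epsilon$ to get

$$\gamma_\Phi\le\frac{\sqrt{3B}}{1-\tau}\cdot\frac e{e-1}\,\gamma .$$

The claim follows from $B\le2/(1-\tau)$ and $1/(1-\tau)\le2/(1-\beta)$. ∎

#### A.1.2 The Algorithm

The next lemma extends (6) to all revisions.

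**Lemma 3.** *For every finitely supported probability $\lambda$ on $\Phi$ there is a law $\Pi_\lambda$ on scenarios with the following property: if $\phi\sim\lambda$ and $\omega\sim\Pi_\lambda$ are independent, then $\phi\omega\sim\Pi_\lambda$. If $\lambda$ is supported on $\Theta$, this is the law defined in Section 2.1.*

*Proof.* Fix a constant scenario $\bar\omega=(\bar\theta,\bar\theta,\dots)$ and draw $\phi_1,\phi_2,\dots$ independently from $\lambda$. Each entry of the output of a revision is either a model written by that revision or a copy of one specified entry of its input.

Trace the $j$-th entry of $\phi_1\phi_2\cdots\phi_k\bar\omega$ back through $\phi_1,\phi_2,\dots$. If the trace ends at a model written by some $\phi_i$, the entry equals that model for all $k\ge i$. If it never ends, the entry equals $\bar\theta$ for all $k$. So the limit $\omega=\lim_k\phi_1\cdots\phi_k\bar\omega$ exists entry by entry. Let $\Pi_\lambda$ be its law.

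For an independent $\phi\sim\lambda$, the scenario $\phi\omega=\lim_k\phi\phi_1\cdots\phi_k\bar\omega$ has the same law as $\omega$. If each $\phi_i$ is a model $\theta_i$, then $\omega=(\theta_1,\theta_2,\dots)$. ∎

Put $M=D/(1-\beta)$. The agent divides time into epochs of lengths $T=1,2,4,\dots$. At the start of an epoch she starts two copies of the rule of Lemma 1. One runs on $(\Theta,d)$ and produces $\mu_s'$, and the other runs on $(\Phi,d_\Phi)$ and produces $\mu_s''$. She sets $\eta=1/(2M\sqrt T)$ and $W_1=1-\beta$, counting periods from the start of the epoch. In period $s$ she does the following.

1. She forms $\lambda_s=(1-\alpha_s)\mu_s'+\alpha_s\mu_s''$, where $\alpha_s=W_s/(1+W_s)$.
2. She selects the lottery $\Pi_{\lambda_s}$ and makes any choice that is optimal for the scenario $\omega^s$ drawn from it.
3. She passes the function $f_s(\phi)=V_{\phi\omega^s}(z_s)$ to both rules.
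4. She sets $W_{s+1}=W_s(1+\eta\Delta_s)$, where $\Delta_s=\int f_s\,d\mu_s''-\int f_s\,d\mu_s'$.

The function $f_s$ is 1-Lipschitz for $d_\Phi$, and its restriction to $\Theta$ is 1-Lipschitz for $d$. By (4), $|\Delta_s|\le M$, so $|\eta\Delta_s|\le\frac12$.

#### A.1.3 Regret Bounds

Consider the first $t\le T$ periods of an epoch. Since $1+W_{s+1}=(1+W_s)(1+\eta\alpha_s\Delta_s)$,

$$\eta\sum_{s\le t}\alpha_s\Delta_s\ge\ln(1+W_{t+1})-\ln(1+W_1).\tag{8}$$

The right-hand side is at least $-W_1$. Hence

$$\sum_{s\le t}\Big[\int f_s\,d\mu_s'-\int f_s\,d\lambda_s\Big]=-\sum_{s\le t}\alpha_s\Delta_s\le\frac{W_1}\eta=2D\sqrt T.\tag{9}$$

Next, $\ln(1+v)\ge v-v^2$ for $|v|\le\frac12$, so $\ln W_{t+1}\ge\ln W_1+\eta\sum_{s\le t}\Delta_s-\eta^2M^2T$. Insert this in (8) and use $\ln(1+v)\le\sqrt v$ for $v\ge0$. This gives

$$\sum_{s\le t}\Big[\int f_s\,d\mu_s''-\int f_s\,d\lambda_s\Big]\le\frac{\ln(1+1/W_1)}\eta+\eta M^2T\le\frac{5D\sqrt T}{2(1-\beta)^{3/2}}.\tag{10}$$

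Now count periods from the beginning of play, and let

$$\xi_s=\int f_s\,d\lambda_s-V_{\omega^s}(z_s).$$

Combine Lemma 1 with (9) and (10), and add over the epochs that have begun by time $t$. On every path,

$$R^t_C\le\sum_{T=2^i\le t}\big[\mathcal E_\Theta(T)+2D\sqrt T\big]+\sum_{s\le t}\xi_s,$$

$$R^t_\Phi\le\sum_{T=2^i\le t}\Big[\mathcal E_\Phi(T)+\frac{5D\sqrt T}{2(1-\beta)^{3/2}}\Big]+\sum_{s\le t}\xi_s .$$

The sums over epochs are deterministic, and they are $o(t)$ by Lemmas 1 and 2. If $\gamma<\infty$, use $D\le1.21\gamma$ and $\sum_{2^i\le t}2^{i/2}\le3.415\sqrt t$. The first sum is then at most $3.415(12+2.42)\gamma\sqrt t$, and the second is at most $3.415(132+3.03)\gamma\sqrt t\,(1-\beta)^{-3/2}$. These are below the bounds in (5).

Both $\lambda_s$ and $z_s=(x_{s-1},y_s)$ are determined before $\omega^s$ is drawn. By Lemma 3, $\xi_s$ therefore has mean zero given the past and $y_s$. Also $|\xi_s|\le M$ by (4). Taking expectations gives the bounds in (a) and (b). The Azuma–Hoeffding inequality gives (c), and together with the Borel–Cantelli lemma it gives the almost sure statement in (a). ∎

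### A.2 Proof of Theorem 2

**Part (a).** The argument for (4) gives $\|V_\omega-V_{\omega'}\|\le D\sum_j\beta^{j-1}\|\omega_j-\omega_j'\|_1$ for all outlooks. The functions $\omega\mapsto V_{\theta\omega}(z)-V_\omega(z)$, indexed by $\theta$ and $z$, are thus bounded and equicontinuous on a compact space. Weak convergence of lotteries is uniform on such a family.

By (6), for each belief $\lambda$ and each $s$ there is therefore a lottery $\Pi\in\mathcal P$ with

$$\sup_z\iint\big[V_{\theta\omega}(z)-V_\omega(z)\big]\lambda(d\theta)\,\Pi(d\omega)<s^{-2}.$$

This condition is open in $\lambda$, so finitely many lotteries suffice for each $s$, and the selection can be made measurable.

Let the agent compute $\lambda_s$ by the rule of Lemma 1 on $\Theta$, with $f_s(\theta)=V_{\theta\omega^s}(z_s)$, restarting in epochs as before. Let her select such a lottery for $\lambda_s$. Then $\mathbb E R^t_C\le12\cdot3.415\,\gamma\sqrt t+\sum_ss^{-2}\le41\gamma\sqrt t+2$.

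**Part (b).** Fix a belief $\mu$ such that $\Pi_\mu$ is not in the closure $\overline{\mathcal P}$. For $k\ge1$, call the following continuous functions of an outlook *tests of depth $k$*:

$$g_k(\omega)=\max_\theta\omega_k(\theta),\qquad\pm f_v(\omega)=\pm\prod_{j=1}^k\omega_j(v_j)\quad(v\in\Theta^k).$$

For a test $f$ and a lottery $\Pi$, put

$$G(f,\Pi)=\iint[f(\theta\omega)-f(\omega)]\,\mu(d\theta)\,\Pi(d\omega).$$

*Step 1: if $G(f,\Pi)\le0$ for every test, then $\Pi=\Pi_\mu$.* With $g_0=1$ we have $g_k(\theta\omega)=g_{k-1}(\omega)$. Hence $1\le\mathbb E_\Pi g_1\le\mathbb E_\Pi g_2\le\cdots$. Since $g_k\le1$, every entry $\omega_k$ is almost surely a single model.

The two tests $\pm f_v$ give $\mathbb E_\Pi f_v=\mu(v_1)\,\mathbb E_\Pi f_{(v_2,\dots,v_k)}$, where the empty product is 1. By induction, the scenario begins with $v$ with probability $\prod_j\mu(v_j)$. So $\Pi=\Pi_\mu$.

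*Step 2: finitely many tests suffice.* By Step 1 the open sets $\{\Pi:G(f,\Pi)>0\}$ cover the compact set $\overline{\mathcal P}$. There are therefore a finite set $F$ of tests and a constant $c_0>0$ such that $\max_{f\in F}G(f,\Pi)\ge c_0$ for all $\Pi\in\mathcal P$.

*Step 3: the tests are values of one economy.* Let $X=\Theta$. The observables are an absorbing point $\mathsf{end}$ and the pairs $(f,w)$, where $f\in F$ and $w$ is a string of models of length at most the depth $k$ of $f$. Model $\theta$ moves $(f,w)$ to $(f,w\theta)$ if $w$ is shorter than $k$, and to $\mathsf{end}$ otherwise.

At $(f,\emptyset)$ every choice is feasible. At any other observable the agent must repeat her previous choice. Utility is zero unless $w$ has length $k$. In that case it is $\mathbf 1\{x_-=w_k\}$ if $f=g_k$, and $\pm\mathbf 1\{w=v\}$ if $f=\pm f_v$.

Starting from $(f,\emptyset)$ under an outlook $\omega$, the letters $w_j$ are independent with laws $\omega_j$. Hence

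$$V_\omega(x_-,(f,\emptyset))=\beta^kf(\omega).$$

When the agent selects $\Pi$, let Nature select $(f,\emptyset)$ for a test $f\in F$ with $G(f,\Pi)\ge c_0$. Bounding the supremum in (2) from below by the average under $\mu$ gives $\mathbb E R^t_C\ge\beta^{\bar k}c_0t$, where $\bar k$ is the largest depth in $F$. ∎

### A.3 Proof of Theorem 3

Fix an integer $K\ge1$ and a set $\Theta$ of $n$ models. Let $H$ be the Hamming distance on $\Theta^K$.

*A code.* As in the Gilbert–Varshamov bound, take a maximal set $\mathcal C\subseteq\Theta^K$ whose pairwise distances exceed $K/4$. The balls of radius $K/4$ around its points cover $\Theta^K$. By the entropy bound on binomial sums, each ball has at most $e^{0.563K}(n-1)^{K/4}$ points. Thus

$$\ln|\mathcal C|\ge K\big(\ln n-0.563-\tfrac14\ln(n-1)\big)\ge\tfrac K6\ln n .$$

The last inequality is checked directly for $n=2$, and for $n\ge3$ it follows from $\frac7{12}\ln3>0.563$. So $m=\lfloor\log_2|\mathcal C|\rfloor$ is at least 1 and satisfies $\frac K9\ln n\le m\le K\log_2n$.

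Label $2^m$ points of $\mathcal C$ as $c_b$, with $b\in\{0,1\}^m$. For $j\le m$ and $i\in\{0,1\}$, put

$$F_{j,i}(w)=\max_{b:\,b_j=i}\big(K/8-H(w,c_b)\big)^+ .$$

These functions are 1-Lipschitz for $H$. No string is within $K/8$ of two points of $\mathcal C$. Hence $F_{j,0}+F_{j,1}\le K/8$ and $F_{j,i}(c_b)=\frac K8\mathbf 1\{b_j=i\}$.

*The economy.* There is a single choice. The observables are an absorbing point $\mathsf{end}$ and the triples $(j,i,w)$, where $w$ is a string of at most $K$ models. While $w$ is shorter than $K$, model $\theta$ appends $\theta$ to it. When $w$ has length $K$, the utility is $F_{j,i}(w)$ and the next observable is $\mathsf{end}$. All other utilities are zero. Changing one letter changes the final utility by at most 1, so $D\le\beta$ and $\gamma\le\bar\gamma$.

*Nature's sequence.* Let $y_s=(j_s,i_s,\emptyset)$, where $j_s$ cycles through $1,\dots,m$ and the $i_s$ are independent fair bits. The outlook $\omega^s$ is independent of $i_s$, so $\mathbb E V_{\omega^s}(z_s)\le\beta^KK/16$. The revision that inserts the string $c_b$ at the front has value $\beta^K\frac K8\mathbf 1\{b_{j_s}=i_s\}$.

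Let $\Sigma_j$ be the sum of the signs $2i_s-1$ over the periods $s\le t$ with $j_s=j$. Choosing each bit $b_j$ in hindsight, the expected regret against these revisions is at least

$$\frac{\beta^KK}{16}\sum_{j=1}^m\mathbb E|\Sigma_j| .$$

A sum of $l$ independent signs has expected absolute value at least $\sqrt{l/2}$ [20]. For $t\ge m$, each $\Sigma_j$ has at least $t/(2m)$ terms. The regret is therefore at least

$$\frac{\beta^KK}{32}\sqrt{mt}\ \ge\ \frac{\beta^{K-1}K^{3/2}}{96}\,\bar\gamma\sqrt t .$$

Some fixed realisation of the bits does at least as well as this average.

For $K=1$ the revisions used are models, which gives the first claim. For the second take $K=\lfloor1/(1-\beta)\rfloor$. Then $K\ge1/(2(1-\beta))$, and $\beta\ge1-1/K$ gives $\beta^{K-1}\ge1/e$. Finally, $96\cdot2^{3/2}e<740$. ∎

### A.4 Proof of Theorem 4

The function $r$ is 1-Lipschitz in $\theta$, and $|r|\le D$. The operator $S_\mu$ is monotone and commutes with the addition of constants.

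By backward induction, $(S_\mu^L0)(x)$ is the infimum, over the strategies of the averaging agent started at $x$, of the largest total of $\int r\,d\mu$ that Nature can force in $L$ periods. Put $v_L(\mu)=\sup_x(S_\mu^L0)(x)$. This sequence is subadditive in $L$, so $v_L(\mu)/L$ converges to its infimum, which I denote by $\rho(\mu)$.

*The formula.* I claim that $\rho(\mu)=\inf_h\sup_x(S_\mu h-h)(x)$, so that $\rho=\sup_\mu\rho(\mu)$. The argument is that of [11]. If $S_\mu h\le h+c$, then $v_L(\mu)\le cL+\sup h-\inf h$, and hence $\rho(\mu)\le c$. Conversely, let $c=v_L(\mu)/L$ and $h=\min_{0\le i<L}(S^i_\mu0-ic)$. Since $S_\mu^L0-Lc\le0$,

$$S_\mu h\le c+\min_{1\le i\le L}(S_\mu^i0-ic)\le c+h .$$

This proves the claim. If $r$ does not depend on $x_-$, then $S_\mu0$ is a constant and $v_L(\mu)=L\,S_\mu0$, which gives (7).

*The lower bound.* For every $\mu$, the regret $R^t_C$ is at least the total of $\int r\,d\mu$. Its supremum over $x_0$ and the observables is therefore at least $v_t(\mu)\ge t\rho(\mu)$.

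*The upper bound.* Fix $\epsilon>0$. By total boundedness there is a finite set of measures $\mu'$ such that every $\mu$ satisfies $|\int f\,d(\mu-\mu')|\le\epsilon/2$ for one of them and for all 1-Lipschitz $f$. To obtain it, move the mass of $\mu$ to a finite net and round the weights. Then $|v_L(\mu)-v_L(\mu')|\le\epsilon L/2$. So there is a single $L$ with $v_L(\mu)<(\rho+\epsilon)L$ for all $\mu$.

Divide an epoch of length $T\ge L$ into blocks of length $L$. Apply Lemma 1 on $\Theta$ with one round per block, the gain function being the average of $r$ over that block. When the rule proposes $\mu$, the agent follows for one block a strategy that keeps the total of $\int r\,d\mu$ below $(\rho+\epsilon)L$. After any $t\le T$ periods of the epoch her regret is at most

$$\rho t+\epsilon T+L\,\mathcal E_\Theta(\lfloor T/L\rfloor)+2DL,$$

where the last term covers an unfinished block.

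For large $T$ this is at most $\rho t+2\epsilon T$. Use epochs of lengths $1,2,4,\dots$ and let $\epsilon$ decrease to zero slowly enough along them. Adding over the epochs gives $R^t_C\le\rho t+o(t)$, uniformly in $x_0$ and the observables. ∎
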